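# When Does Data Augmentation Replace Shrinkage? The Smallest Eigenvalue of Augmented Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when data augmentation alone makes a sample covariance matrix well conditioned. Each observation may receive any number of dependent, nonlinearly transformed copies, and the dimension $d$ may be far larger than the number $n$ of observations. Under Lipschitz concentration, we show that the smallest eigenvalue of the augmented covariance equals the value of an explicit concave program, up to an error that vanishes as soon as $n\gg\log^3 d$. This value is positive exactly when a dimension count holds in every subspace. When it exceeds the error, we obtain a deterministic equivalent for the unregularized precision estimator and for its quadratic error. The main theorem is a Bai–Yin law for sums of independent positive semidefinite matrices of arbitrary rank and norm, and it holds in regimes where the Gaussian model with the same covariance gives a different answer. Its proof uses a matrix-valued barrier along which the resolvent is a supermartingale.

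## 1 Introduction

Suppose that we want to estimate the precision matrix $\Sigma_X^{-1}$ from independent centered observations $X=[X_1,\dots,X_n]\in\mathbb R^{d\times n}$. When $d>n$, the sample covariance $C_X=XX^\top/n$ is singular. Shrinkage repairs this by adding $\lambda I$. Data augmentation (DA) instead adds artificial samples $G=[G_1,\dots,G_m]$, obtained by transforming the observations (TDA) or from a generative model (GDA). With $C_G=GG^\top/m$ and a weight $\alpha\in[0,1]$, the estimator is

$$
R_{\rm Aug}(\lambda)=(C_{\rm Aug}+\lambda I)^{-1},\qquad C_{\rm Aug}=(1-\alpha)C_X+\alpha C_G .
$$

Morisset, Hardy and Durmus [1] proposed this estimator, with $\alpha=m/(n+m)$, as an alternative to shrinkage and analyzed its quadratic error. They assume that $C_X$ is already well conditioned, which forces $d<n$. Their bounds for $R_{\rm Aug}(\lambda)$ also degenerate as $\lambda\to0$, although their augmentation experiments use $\lambda=0$. This leaves open the question behind the method: *when $C_X$ is singular, which augmentations regularize it, and by how much?*

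Counting the $n+m$ columns does not answer this, since the copies of an observation are strongly dependent. We therefore group each observation with its copies. Then $C_{\rm Aug}$ is a sum of $n$ independent positive semidefinite matrices. These summands are not small, Gaussian or of bounded rank, and their norm can be of order $d/n$. We find the lower spectral edge of such a sum. Our contributions are the following.

- In Section 2, we give a variational formula for the smallest eigenvalue, with a two-sided non-asymptotic error bound. The bound is independent of the number of copies and logarithmic in $d$. We also characterize when the value of the formula is positive.
- In Section 3, we apply this to TDA and GDA. We derive a deterministic equivalent for $R_{\rm Aug}(\lambda)$ and its quadratic error that remains valid for $\lambda=0$ and $d\gg n$.
- In Section 4, we work out examples. One shows that the edge is not determined by the covariance of the augmented data matrix.

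**Notation and convention.** The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$. We write $\lambda_d(M)$ for the smallest eigenvalue of a symmetric matrix and $\preceq$ for the semidefinite order. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Lipschitz functions of a matrix always refer to $\|\cdot\|_F$. The orthogonal projection onto a subspace $\mathsf V$ is $\Pi_{\mathsf V}$.

### 1.1 Related work

**Data augmentation.** The view of augmentation as implicit regularization goes back to Bishop [2] and was developed for linear models in [3]. Besides [1], the same authors study random feature regression with general augmentations in [4]. Our subject is the spectral edge, which decides whether the explicit ridge can be removed.

**Precision matrix estimation.** For $d>n$, the usual remedies are shrinkage and generalized inverses [5, 6]. Averaging over a group of symmetries is a special augmentation, which can be analyzed by representation theory [7, 8]. We assume no group structure, linearity or invariance of the data law.

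**Random matrix theory.** For independent entries, the lower edge is given by the Bai–Yin law [9]. Srivastava and Vershynin [10] randomized the barrier method of [11], and Chafaï and Tikhomirov [12] used it to obtain the exact edge for independent isotropic columns. Deterministic equivalents and local laws for independent concentrated columns appear in [13, 14, 15]. In these sharp results the summands have rank one.

For summands of higher rank, the matrix Chernoff inequality [16] loses a factor $\log d$ in the sample size, and the bounds of [17, 18] ask for $n\gtrsim d$. Tropp's comparison theorem [19] gives a lower bound through a Gaussian matrix. For Wishart matrices it captures $1-2\sqrt{d/n}$ rather than $(1-\sqrt{d/n})^2$.

The closest results belong to the theory of intrinsic freeness [20, 21, 22], combined with Lehner-type formulas [23, 24]. They give the sharp edge when the data matrix is jointly Gaussian or a sum of small independent pieces. This includes linear augmentations of Gaussian data, where their rate is better than ours for $d\asymp n$. Applied directly, they need $d\ll n^2$ when the real observations keep a constant weight. Our formula is a non-Gaussian counterpart of Lehner's, and Example 3 shows that it cannot be replaced by the Gaussian one.

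Our barrier builds on [10, 11]. An exponential potential of the resolvent was used for sparsification by Lee and Sun [25]. Keeping the mean resolvent fixed along a flow is the idea of the method of characteristics; see [26].

## 2 The smallest eigenvalue of a sum of independent blocks

Let $Y_i\in\mathbb R^{d\times k_i}$, $1\le i\le n$, be independent random matrices, not necessarily identically distributed. For a deterministic symmetric matrix $D$, set

$$
A_i=Y_iY_i^\top,\qquad S=D+\sum_{i=1}^nA_i .
$$

We make two assumptions, with a common parameter $\sigma>0$.

**H1 (Concentration of the blocks).** For every $i$, every $1$-Lipschitz $f$ and every $s\in\mathbb R$,
$$\mathbb E\exp\big(s\{f(Y_i)-\mathbb Ef(Y_i)\}\big)\le\exp(\sigma^2s^2/n).$$

**H2 (Second moments).** For every $i$, $\ \mathbb EA_i\preceq(\sigma^2/n)I$.

H1 is the Lipschitz concentration property used in [1], applied to a block. The columns of a block need not be independent, and their number $k_i$ is unrestricted.

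For $Q\succ0$, define

$$
T_i(Q)=Y_i(I+Y_i^\top QY_i)^{-1}Y_i^\top,\qquad \psi_i(Q)=\mathbb E\,T_i(Q),\qquad \Psi(Q)=\sum_{i=1}^n\psi_i(Q),
$$

and

$$
\lambda_\star=\sup_{Q\succ0}\ \lambda_d\big(D+\Psi(Q)-Q^{-1}\big). \tag{1}
$$

The objective is concave in $P=Q^{-1}$; see (6) below.

**Theorem 1.** *Assume H1 and H2. Let $\delta\in(0,1/2]$, and set*
$$L=\log(8nd/\delta),\qquad \omega=(L^3/n)^{1/7}.$$
*If $n\ge CL^3$, then with probability at least $1-\delta$,*
$$
|\lambda_d(S)-\lambda_\star|\le C\sigma^2\omega .
$$

The constant does not depend on $D$, on the ratio $d/n$, or on the ranks and norms of the $A_i$. In particular, taking $D=Q^{-1}-\Psi(Q)$ shows that every deterministic $Q\succ0$ gives, with the same probability,
$$\sum_iA_i\succeq\Psi(Q)-Q^{-1}-C\sigma^2\omega I .$$

The next result locates the threshold at which $\lambda_\star$ leaves zero.

**Proposition 1.** *Assume H2 and let $D=0$. Then $\lambda_\star\ge0$, and $\lambda_\star>0$ if and only if*
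$$
\sum_{i=1}^n\mathbb E\,\operatorname{rank}(\Pi_{\mathsf V}Y_i)>\dim\mathsf V\qquad\text{for every subspace }\mathsf V\ne\{0\}. \tag{2}
$$

Conditions of this type, and the convexity argument we use for them, are familiar from M-estimation of scatter [27] and from Brascamp–Lieb inequalities [28].

The proof of Theorem 1 occupies Appendices B and C, and we outline it here. For the lower bound, start from the matrix $Q^{-1}$ and add the $A_i$ one at a time. If $R$ is the current inverse, adding $A_i$ decreases $R$ by $R\psi_i(R)R$ on average. To first order, we may therefore subtract $\psi_i(R)$ at the same step without changing the mean of $R$. If the matrix stays positive to the end, then $\sum_iA_i+Q^{-1}$ dominates everything we have subtracted.

There are two obstacles.

1. The inverse $R$ may blow up. We subtract the slightly smaller matrix $\psi_i(R+\theta R^2)$, which gives an exponential moment bound for $R$ whatever the size of $A_i$.
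2. The inverse $R$ does not stay close to $Q$ in operator norm. But $\psi_i$ is convex, so we only need to control a fixed linear image of $R-Q$, and this image does concentrate.

For the upper bound, we show that the mean resolvent of $S$, taken just below the spectrum, is a test matrix in (1) whose value is nearly $\lambda_d(S)$.

## 3 Precision matrix estimation using data augmentation alone

**Transformative augmentation.** Give each observation $k$ copies $G_{ij}=g_{ij}(X_i,Z_{ij})$, so that $m=nk$. The $Z_{ij}$ are independent standard Gaussian vectors, and each $g_{ij}$ is $1$-Lipschitz in each argument. Discrete choices such as masks, shifts, crops and flips are conditioned upon and absorbed into $g_{ij}$. Then $C_{\rm Aug}+\lambda I=S$, with $D=\lambda I$ and

$$
Y_i=\Big[\sqrt{\tfrac{1-\alpha}{n}}\,X_i,\ \sqrt{\tfrac{\alpha}{m}}\,G_{i1},\ \dots,\ \sqrt{\tfrac{\alpha}{m}}\,G_{ik}\Big].
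$$

Suppose that all samples are centered and that $\mathbb Ee^{s\{f(X_i)-\mathbb Ef(X_i)\}}\le e^{\sigma_X^2s^2}$ for $1$-Lipschitz $f$. Appendix A.1 shows that H1 and H2 hold with $\sigma^2=2\sigma_X^2+2$, for all $d$, $k$ and $\alpha$.

**Generative augmentation.** Condition on $X$, and take $D=(1-\alpha)C_X+\lambda I$ and $Y_j=\sqrt{\alpha/m}\,G_j$. Now $m$ plays the role of $n$. Theorem 1 applies when the artificial samples are conditionally independent and Lipschitz concentrated, with bounded second moment matrix. The generator may depend on $X$ in any way.

In both cases, Theorem 1 takes the place of the conditioning assumption of [1]. It also lets us describe the estimator itself. By enlarging $\sigma$ and rescaling, we may assume that $\sigma=1$ and that $D$ is bounded.

**Theorem 2.** *In the setting of Theorem 1, let $\sigma=1$, $0\preceq D\preceq2I$ and $C\omega\le\eta\le\min(1,\lambda_\star)$. Then the equation*
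$$
\bar R^{-1}=D+\Psi(\bar R)
$$
*has a unique positive definite solution $\bar R(D)$. The event $\mathsf A_\eta=\{\lambda_d(S)\ge\eta/2\}$ has probability at least $1-\delta$, and for every deterministic matrix $M$,*
$$
\Big\|\operatorname{tr}\big(M\{S^{-1}-\bar R(D)\}\big)\mathbf 1_{\mathsf A_\eta}\Big\|_{L^2}\lesssim\frac{\|M\|_*}{\eta^5}\sqrt{\frac{L^3}{n}} .
$$

This covers normalized traces as well as individual entries. The choice $D=0$ is the estimator $R_{\rm Aug}(0)$ in the transformative case.

**Corollary 1.** *Suppose in addition that $D\preceq I$. Let $h=(L^3/n)^{1/4}$, $\ \mathcal E_{\rm Aug}=d^{-1}\|S^{-1}-\Sigma_X^{-1}\|_F^2$, and*
$$
\bar{\mathcal E}_{\rm Aug}=\frac{\operatorname{tr}\{\bar R(D)-\bar R(D+hI)\}}{dh}-\frac2d\operatorname{tr}\big(\Sigma_X^{-1}\bar R(D)\big)+\frac1d\operatorname{tr}\Sigma_X^{-2}.
$$
*Then*
$$\big\|(\mathcal E_{\rm Aug}-\bar{\mathcal E}_{\rm Aug})\mathbf 1_{\mathsf A_\eta}\big\|_{L^2}\lesssim\eta^{-5}\big(1+\|\Sigma_X^{-1}\|\big)h .$$

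## 4 Examples

Throughout this section, $D=0$.

**Example 1 (Isotropic blocks).** Suppose that the law of each $A_i$ is invariant under orthogonal conjugation. This holds for noisy copies of isotropic Gaussian data. By concavity we may average $Q^{-1}$ over rotations, so

$$
\lambda_\star=\sup_{p>0}\ p\Big\{\frac1d\sum_i\mathbb E\operatorname{tr}\big[A_i(A_i+pI)^{-1}\big]-1\Big\}. \tag{3}
$$

Without augmentation, and with $X_i$ uniform on the sphere of radius $\sqrt d$, this is $\sup_p\,p\{(d/n+p)^{-1}-1\}=(1-\sqrt{d/n})_+^2$. We recover the Bai–Yin edge.

**Example 2 (Flips).** Let $J$ be a reflection with nonzero eigenspaces $\mathsf V_\pm$ of dimensions $d_\pm$. Take $Y_i=[X_i,JX_i]/\sqrt{2n}$, where $X_i$ has a density. Almost surely, $\operatorname{rank}(\Pi_{\mathsf V}Y_i)$ equals $1$ if $\mathsf V$ is a line or lies in one eigenspace, and equals $2$ otherwise. By (2), $\lambda_\star>0$ if and only if $n>\max(d_+,d_-)$. So $n+m>d$ is not sufficient.

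**Example 3 (Failure of Gaussian equivalence).** Let $k\ge n\ge2$ be even and $d=nk/2$. Take $Y_i=U_iW_i^\top$, where $U_i\in\mathbb R^{d\times k/2}$ and $W_i\in\mathbb R^{k\times k/2}$ are independent uniform orthonormal frames. Then $\mathbb EA_i=I/n$, and concentration on the special orthogonal group gives H1 with a universal $\sigma$.

Each $A_i$ is a projection of rank $d/n$, so (3) gives $\lambda_\star=0$. On the other hand, the entries of $[Y_1,\dots,Y_n]\in\mathbb R^{d\times2d}$ are uncorrelated with variance $1/(2d)$. The Gaussian matrix with the same covariance has edge $(1-2^{-1/2})^2>0$.

**Example 4 (Some restriction on $d$ is necessary).** Take $Y_i=\operatorname{diag}(X_i)/\sqrt n$ with $X_i$ standard Gaussian. The choice $Q=\sqrt n\,I$ gives $\lambda_\star\ge1-4/\sqrt n$. But $\lambda_d(S)$ is the minimum of $d$ independent $\chi_n^2/n$ variables, and it tends to zero when $\log d\gg n$.

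## 5 Conclusion

Formula (1) measures how much regularization an augmentation provides, and (2) says when this amount is positive. Once it exceeds the error in Theorem 1, the ridge can be removed and the precision estimator has a deterministic equivalent, even for $d$ much larger than $n$.

The results have three limitations. We do not expect the exponent $1/7$ to be optimal. Assumption H1 concerns all Lipschitz functions, so it does not cover general discrete data. Finally, Corollary 1 depends on the law of the data, and we do not give a data-only error estimate for $d>n$.

## Appendix A. The hypotheses and their consequences

### A.1 Discussion of H1 and H2 for transformative augmentation

The block $Y_i$ of Section 3 is $n^{-1/2}$-Lipschitz in $X_i$ and $m^{-1/2}$-Lipschitz in $(Z_{ij})_{j\le k}$. Apply Gaussian concentration given $X_i$, and then the concentration of $X_i$ to $\mathbb E[f(Y_i)\mid X_i]$. This gives H1 with $\sigma^2=\sigma_X^2+1$.

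For a unit vector $u$, the same argument shows that $u^\top X_i$ and $u^\top G_{ij}$ have variance at most $2\sigma_X^2+2$. They are centered and the squared weights in $Y_i$ sum to $1/n$, so H2 follows.

**From now on, $\sigma=1$.** This is no loss, by rescaling $Y_i$, $D$ and $Q$. We also set
$$\varepsilon=(L^3/n)^{1/6},$$
which we may assume to be smaller than any given universal constant.

### A.2 Resolvent identities

Let $Q,R\succ0$. The definition of $T_i$ and the Woodbury formula give

$$
(Q^{-1}+A_i)^{-1}=Q-QT_i(Q)Q,\qquad A_i(Q^{-1}+A_i)^{-1}=T_i(Q)Q. \tag{4}
$$

The map $T_i$ is decreasing and satisfies
$$0\preceq T_i(Q)\preceq A_i,\qquad T_i(Q)\preceq Q^{-1},\qquad T_i(tQ)\succeq T_i(Q)/t\quad(t\ge1).$$
In particular, $\psi_i(Q)\preceq I/n$.

The resolvent identity gives the first relation below. Substituting it into its transpose gives the second, with positive semidefinite remainder $T_i(Q)(R-Q)T_i(R)(R-Q)T_i(Q)$:

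$$
\begin{aligned}
T_i(Q)-T_i(R)&=T_i(R)(R-Q)T_i(Q),\\
T_i(R)&\succeq T_i(Q)-T_i(Q)(R-Q)T_i(Q).
\end{aligned} \tag{5}
$$

Finally, $T_i(P^{-1})$ is the parallel sum [29] of $A_i$ and $P$:

$$
u^\top T_i(P^{-1})u=\min_w\big\{(u-w)^\top A_i(u-w)+w^\top Pw\big\}. \tag{6}
$$

It is therefore increasing and concave in $P$.

### A.3 Three concentration bounds

By H1, every $1$-Lipschitz function of $Y_i$ has sub-Gaussian fluctuations of order $n^{-1/2}$. For a unit vector $u$, the function $|Y_i^\top u|$ is $1$-Lipschitz with mean at most $n^{-1/2}$. Hence

$$
\mathbb E\exp(cn\,u^\top A_iu)\le2,\qquad\|\operatorname{tr}A_i\|_{L^2}\lesssim d/n. \tag{7}
$$

For a random symmetric matrix $H$, define
$$v(H)^2=\sup_{\|M\|_F\le1}\operatorname{Var}\operatorname{tr}(MH).$$
It suffices to take $M$ symmetric. The first lemma uses an argument in the spirit of [30].

**Lemma 1.** *For deterministic $P\succ0$ and symmetric $M$,*
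$$\operatorname{Var}\operatorname{tr}\big(M(P+A_i)^{-1}\big)\lesssim n^{-2}\|P^{-1}\|^2\|MP^{-1}\|_F^2 .$$

*Proof.* Let $R_Y=(P+YY^\top)^{-1}$ and $f(Y)=\operatorname{tr}(MR_Y)$. Then $\nabla f=-2R_YMR_YY$, and $R_YY=P^{-1}Y(I+Y^\top P^{-1}Y)^{-1}$. Thus
$$\|\nabla f(Y)\|_F\le\|BY\|_F,\qquad B=2\|P^{-1}\|MP^{-1}.$$
By homogeneity, assume $\|B\|_F=1$. Then $\|BY\|_F$ is $1$-Lipschitz and $\mathbb E\|BY_i\|_F^2\le1/n$.

Let $\mu$ be a median of $f(Y_i)$. Each of the two sets
$$\{Y:\ \pm(f(Y)-\mu)\le0,\ \|BY\|_F\le2/\sqrt n\}$$
has probability at least $1/4$. The distances $\rho_\pm$ from $Y_i$ to these sets are $1$-Lipschitz and vanish with probability at least $1/4$. So H1 gives $\|\rho_\pm\|_{L^4}\lesssim n^{-1/2}$.

Integrating the gradient from a nearest point yields $\pm(f(Y_i)-\mu)\le\rho_\pm(2/\sqrt n+\rho_\pm)$. Hence $\|f(Y_i)-\mu\|_{L^2}\lesssim1/n$. ∎

The next lemma says that averaging over a random conjugation brings the norm of $A_i$ down to order $1/n$, up to logarithms.

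**Lemma 2.** *Let $\Delta$ be a centered random symmetric matrix with $\|\mathbb E\Delta^2\|\le a$ and $v(\Delta)^2\le a$. Define the deterministic linear map $\mathcal K(M)=\mathbb E[\Delta M\Delta]$. Then*
$$\big(\mathbb E\|\mathcal K(A_i)\|^2\big)^{1/2}\lesssim a\log^3(2d)/n .$$

*Proof.* Assume $a=1$ and put $\ell=\log(2d)$. Diagonalizing the covariance of $\Delta$ gives $\mathcal K(M)=\sum_b\Delta_bM\Delta_b$. There are at most $d^2$ matrices $\Delta_b$. They are symmetric and orthogonal for the trace inner product, with $\|\Delta_b\|_F\le1$ and $\sum_b\Delta_b^2\preceq I$.

For $w\in\mathbb R^d$, let $M_w$ be the matrix with columns $\Delta_bw$, and set $f_w=\|Y_i^\top M_w\|_F$. Then
$$\|\mathcal K(A_i)\|^{1/2}=\sup_{|w|\le1}f_w,\qquad\|M_w\|_F\le|w|,\qquad\mathbb Ef_w\le|w|/\sqrt n .$$
Moreover, $f_w$ is a seminorm in $w$ and is $\|M_w\|$-Lipschitz in $Y_i$.

For a standard Gaussian vector $g$, both $\mathbb EM_gM_g^\top$ and $\mathbb EM_g^\top M_g$ are at most $I$. The bound for matrix Gaussian series [16, Theorem 4.1.1] gives
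$$\mathbb E\|M_g\|\le\sqrt{2\log(d+d^2)}\lesssim\sqrt\ell .$$
The dual Sudakov inequality [31, Section 3.3] states that, for any seminorm $N$, the Euclidean unit ball has an $s$-net for $N$ of size at most $\exp\{C(\mathbb EN(g)/s)^2\}$. So there are $2^{-k}$-nets of the ball, for the seminorm $\|M_w\|$, of size at most $\exp(C\ell4^k)$. For $k=0$ we take the net $\{0\}$.

Choose $k_0\lesssim\ell$ with $2^{-k_0}\le d^{-1/2}$. Let $w_k$ approximate $w$ in the $k$-th net, and write
$$w=\sum_{k=1}^{k_0}(w_k-w_{k-1})+(w-w_{k_0}).$$
At level $k$, the increments range over at most $\exp(C\ell4^k)$ vectors, each of Euclidean norm at most $2$ and seminorm at most $3\cdot2^{-k}$. By H1 and a union bound, the maximum of $f$ over these vectors has $L^4$ norm at most
$$Cn^{-1/2}\big(1+2^{-k}\sqrt{\ell4^k}\big)\lesssim\sqrt{\ell/n}.$$
The remainder contributes at most $2^{-k_0}\|Y_i\|_F$, whose $L^4$ norm is $O(n^{-1/2})$ by (7). Summing over levels gives $\|\sup_wf_w\|_{L^4}\lesssim\sqrt{\ell^3/n}$. ∎

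**Lemma 3.** *Let $H$ be a deterministic symmetric matrix plus any subset of the $A_i$. Removing one summand decreases $\mathbb E\lambda_d(H)$ by at most $1/n$. For $0\le t\le1$,*
$$\mathbb P\big(|\lambda_d(H)-\mathbb E\lambda_d(H)|>t\big)\le2e^{-cnt^2}.$$

*Proof.* Let $u_i$ be a unit eigenvector for the smallest eigenvalue of $H-A_i$, chosen independently of $Y_i$. Then
$$0\le\xi_i:=\lambda_d(H)-\lambda_d(H-A_i)\le u_i^\top A_iu_i ,$$
which proves the first claim. The $i$-th Doob martingale difference of $\lambda_d(H)$ is $\mathbb E[\xi_i\mid Y_{\le i}]-\mathbb E[\xi_i\mid Y_{<i}]$. By (7) and Jensen's inequality, it is conditionally sub-exponential with scale $C/n$. Bernstein's inequality for martingales concludes the proof. ∎

## Appendix B. A matrix-valued barrier

**Proposition 2.** *Let $Q$ be deterministic with $\varepsilon I\preceq Q^{-1}\preceq5I$. With probability at least $1-\delta/2$,*
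$$\sum_iA_i\succeq\Psi(Q)-Q^{-1}-C\varepsilon\log(1/\varepsilon)\,I .$$

We use one matrix martingale inequality. Let $(H_l)$ be an adapted sequence of bounded symmetric $d\times d$ matrices. By Lieb's concavity theorem,
$$\operatorname{tr}\exp\sum_{l\le j}\big(H_l-\log\mathbb E_{l-1}e^{H_l}\big)$$
is a supermartingale started at $d$ [32, Section 2]. Combine the maximal inequality with $\log M\preceq M-I$. With probability at least $1-de^{-L}$,

$$
\sum_{l\le j}H_l\preceq\sum_{l\le j}\mathbb E_{l-1}\big[e^{H_l}-I\big]+LI\qquad\text{for all }j. \tag{8}
$$

We will apply (8) a total of $n+2$ times, so the failure probability is at most $(n+2)de^{-L}\le\delta/2$.

*Proof of Proposition 2.*

**Step 1: construction.** Set
$$\theta=\varepsilon^2,\qquad r=2L/\varepsilon^2,\qquad J=\lfloor(1-\varepsilon)n\rfloor,\qquad\varepsilon_j=\frac{\varepsilon}{n-j+1}.$$
For $j\le J$ we have $\varepsilon/n\le\varepsilon_j\le1/n$. Also $r/(\varepsilon^2n)=2\varepsilon^2/L^2\le1/8$.

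Let $i_1,\dots,i_n$ be a uniform random ordering, independent of the blocks. Start from $P_0=Q^{-1}$, write $R_j=P_j^{-1}$, and for $j\le J$ define

$$
V_j=(1-\varepsilon)\,\psi_{i_j}\big(R_{j-1}+\theta R_{j-1}^2\big)-2\varepsilon_jI,\qquad P_j=P_{j-1}+A_{i_j}-V_j .
$$

Here $\psi_i$ is a deterministic function evaluated at a random argument, and $\|V_j\|\le2/n$. We stop after the first step at which $\|R_j\|>r$, and set all later increments to zero.

Consider a step that is carried out, and abbreviate $P=P_{j-1}$, $R=R_{j-1}$ and $i=i_j$. Since $\|V_j/\varepsilon\|\le1/(2r)$, we have $P-V_j/\varepsilon\succeq I/(2r)$. Therefore
$$P_j\succeq(1-\varepsilon)(P+A_i)+\varepsilon(P-V_j/\varepsilon)\succ0 .$$
Expanding the resolvent twice gives
$$\varepsilon(P-V_j/\varepsilon)^{-1}\preceq\varepsilon R+RV_jR+\frac{8r}{\varepsilon n^2}R^2\preceq\varepsilon R+RV_jR+\varepsilon_jR^2 .$$
Define
$$N_j=R-(P+A_i)^{-1}=RT_i(R)R,\qquad\bar N_j=R\,\psi_i(R+\theta R^2)\,R .$$
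Since the inverse is decreasing and operator convex, we obtain

$$
R_j\preceq R_{j-1}+(1-\varepsilon)(\bar N_j-N_j)-\varepsilon_jR_{j-1}^2. \tag{9}
$$

In Steps 2 and 3 we condition on the ordering, so that $\mathbb E_{j-1}$ integrates over $Y_{i_j}$ only. We have
$$0\preceq N_j\preceq rI,\qquad\bar N_j\preceq\mathbb E_{j-1}N_j\preceq(r^2/n)I .$$

**Step 2: the resolvent stays bounded.** The push-through identity gives
$$N_j(I+\theta N_j)^{-1}=RY_i\big(I+Y_i^\top RY_i+\theta Y_i^\top R^2Y_i\big)^{-1}Y_i^\top R .$$
The conditional mean of this matrix is exactly $\bar N_j$. Since $e^{-x}-1\le-x/(1+x)$ for $x\ge0$, it follows that
$$\mathbb E_{j-1}\big[e^{-\theta N_j}-I\big]\preceq-\theta\bar N_j .$$
Apply (8) to $H_j=-\theta N_j$. It gives $\sum_{l\le j}(\bar N_l-N_l)\preceq(L/\theta)I$ for all $j$. By (9),
$$R_j\preceq Q+(L/\theta)I\preceq rI .$$
So on this event the construction runs for all $J$ steps.

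**Step 3: a linear image of the resolvent concentrates.** For each $i\le n$, define the deterministic positive linear map
$$\mathcal L_i(M)=\mathbb E\big[T_i(Q)MT_i(Q)\big].$$
From $T_i(Q)\preceq Q^{-1}\preceq5I$ we get $\mathcal L_i(Q)\preceq\psi_i(Q)\preceq I/n$ and $\mathcal L_i(I)\preceq5I/n$.

Write $N_j^\circ=N_j-\mathbb E_{j-1}N_j$. We claim that

$$
\big\|\mathbb E_{j-1}\,\mathcal L_i(N_j^\circ)^2\big\|\lesssim\frac{r^4}{\varepsilon^2n^5}. \tag{10}
$$

Let $T=T_i(Q)$, $\psi=\mathbb ET$ and $T^\circ=T-\psi$. By Lemma 1, $v(N_j)\lesssim r^2/n$ conditionally on the past. By (4), $T=Q^{-1}-Q^{-1}(Q^{-1}+A_i)^{-1}Q^{-1}$, so Lemma 1 also gives $v(T)\lesssim1/(\varepsilon n)$.

For a unit vector $u$ and any matrix $M$,
$$\mathcal L_i(M)u=\psi M\psi u+\big(\operatorname{tr}(MB_a)\big)_{a\le d},\qquad B_a=\mathbb E\big[T^\circ u\,e_a^\top T^\circ\big].$$
Take $M=N_j^\circ$. Since $\mathbb E_{j-1}(N_j^\circ)^2\preceq(r^3/n)I$, the first term has second moment at most $r^3/n^5$.

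For the second term, note that $\|\mathbb E[\xi T^\circ]\|_F\le v(T)\|\xi\|_{L^2}$ for every scalar random variable $\xi$. Regrouping entries,
$$\sum_a\|B_a\|_F^2=\sum_b\big\|\mathbb E[(T^\circ u)_b\,T^\circ]\big\|_F^2\le v(T)^2\,\mathbb E|T^\circ u|^2\lesssim\frac1{\varepsilon^2n^3}.$$
Multiplying by $v(N_j)^2$ proves (10).

Now apply (8), for each $i$, to $H_j=-\phi\,\mathcal L_i(N_j^\circ)$ with $\phi=\varepsilon n^2/(5r^2)$. We have $H_j\preceq\phi\,\mathcal L_i(\mathbb E_{j-1}N_j)\preceq I$, and $e^x-1\le x+x^2$ for $x\le1$. Thus, for all $i$ and $j$,
$$-\sum_{l\le j}\mathcal L_i(N_l^\circ)\preceq\Big(\frac L\phi+\frac{C\phi r^4}{\varepsilon^2n^4}\Big)I\preceq\frac{CLr^2}{\varepsilon n^2}I\preceq\frac{C\varepsilon}nI .$$
Apply $\mathcal L_i$ to (9), use $\bar N_l-N_l\preceq-N_l^\circ$, and sum over $l$. We obtain
$$\mathcal L_i(R_j)+\sum_{l\le j}\varepsilon_l\,\mathcal L_i(R_{l-1}^2)\preceq\mathcal L_i(Q)+\frac{C\varepsilon}nI .$$
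Both terms on the left are positive semidefinite. So for all $i\le n$ and $j\le J$,

$$
\mathcal L_i(R_j-Q)\preceq\frac{C\varepsilon}nI,\qquad\sum_{l\le J}\varepsilon_l\,\mathcal L_i(R_{l-1}^2)\preceq\frac CnI. \tag{11}
$$

**Step 4: use of the random ordering.** We now take the filtration that reveals $(i_j,Y_{i_j})$ at step $j$. Given the past, $i_j$ is uniform among the $n-j+1$ remaining indices. The matrix $\mathcal L_{i_j}(R_{j-1}^2)$ lies between $0$ and $(5r^2/n)I$, and its conditional mean is at most
$$\frac{\varepsilon_j}\varepsilon\sum_{i=1}^n\mathcal L_i(R_{j-1}^2).$$
Apply (8) to these matrices divided by $5r^2/n$, using $e^x-1\le2x$ on $[0,1]$. Together with (11), this gives

$$
\sum_{j\le J}\mathcal L_{i_j}(R_{j-1}^2)\preceq\Big(\frac C\varepsilon+\frac{5r^2L}n\Big)I\preceq\frac{C}\varepsilon I. \tag{12}
$$

**Step 5: total displacement of the barrier.** By the inequality in (5),
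$$\psi_{i_j}(R_{j-1}+\theta R_{j-1}^2)\succeq\psi_{i_j}(Q)-\mathcal L_{i_j}(R_{j-1}-Q)-\theta\,\mathcal L_{i_j}(R_{j-1}^2).$$
Sum over $j\le J$. By (11) and (12), the last two terms cost at most $C\varepsilon I$. The $n-J$ unused indices and the factor $1-\varepsilon$ in $V_j$ each cost at most $C\varepsilon I$. Finally, $\sum_{j\le J}\varepsilon_j\lesssim\varepsilon\log(1/\varepsilon)$. Hence
$$\sum_{j\le J}V_j\succeq\Psi(Q)-C\varepsilon\log(1/\varepsilon)I .$$
Since $0\prec P_J\preceq Q^{-1}+\sum_iA_i-\sum_{j\le J}V_j$, the proposition follows. ∎

## Appendix C. Proof of Theorem 1

### C.1 An approximate equation for the mean resolvent

**Proposition 3.** *Let $H=B+\sum_iA_i$, where $B$ is deterministic and $-I\preceq B\preceq3I$. Suppose that $C_0\varepsilon\le\eta\le\min\{1,\mathbb E\lambda_d(H)\}$ for a large enough universal $C_0$. Set*
$$\varphi(x)=1/\max(x,\eta/2),\qquad R=\varphi(H),\qquad Q=\mathbb ER .$$
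*Then*
$$\tfrac16I\preceq Q\preceq\tfrac2\eta I,\qquad v(R)\lesssim\frac1{\eta^2\sqrt n},\qquad\big\|B+\Psi(Q)-Q^{-1}\big\|\lesssim\frac{\varepsilon^3}{\eta^2}.$$

*Proof.* Put $R_i=\varphi(H-A_i)$ and $Q_i=\mathbb ER_i$. For $x\ge-1$ we have $(x+2)^{-1}\le\varphi(x)\le2/\eta$. Since $\mathbb EH\preceq4I$, operator convexity of the inverse gives the stated bounds on $Q$, and the same bounds on each $Q_i$.

Let $\mathsf G$ be the event that $H$, with any two or fewer summands removed, is at least $(\eta/2)I$. Since $n\eta^2\ge C_0^2L$, Lemma 3 and a union bound give $\mathbb P(\mathsf G^c)\le(nd)^{-10}$. Note also that $\eta\ge n^{-1/6}$.

**Step 1: variances and means.** Fix $M$ with $\|M\|_F\le1$, and condition on all blocks except $Y_j$. If $H-A_j\succeq(\eta/2)I$, Lemma 1 bounds the conditional variance of $\operatorname{tr}(MR)$ by $C/(\eta^4n^2)$. Otherwise that variance is at most $4d/\eta^2$. The Efron–Stein inequality gives $v(R)^2\lesssim1/(\eta^4n)$. The same argument applies to each $R_i$.

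If $H-A_i\succeq(\eta/2)I$, then by (4) the mean of $R_i-R$ over $Y_i$ is $R_i\psi_i(R_i)R_i$. Hence $\|Q_i-Q\|\lesssim1/(\eta^2n)$, and so $Q/t\preceq Q_i\preceq tQ$ with $t=1+C/(\eta^2n)$. By the monotonicity and scaling properties in A.2, $\psi_i(Q)/t\preceq\psi_i(Q_i)\preceq t\psi_i(Q)$. Therefore

$$
\|\psi_i(Q_i)Q_i-\psi_i(Q)Q\|\lesssim\eta^{-3}n^{-2}. \tag{13}
$$

**Step 2: replacing $R_i$ by its mean inside $\psi_i$.** The matrix $\Delta=R_i-Q_i$ is centered and independent of $Y_i$. By Step 1, it satisfies the assumptions of Lemma 2 with $a=C/\eta^2$.

Fix a unit vector $u$ and let $y=T_i(Q_i)u$. Then $y$ depends only on $Y_i$, and $|y|^2\le6\,u^\top A_iu$. By (5),
$$\{\psi_i(Q_i)-\psi_i(R_i)\}u=\mathbb E_{Y_i}\big[T_i(R_i)\Delta y\big].$$
Since $0\preceq T_i(R_i)\preceq A_i$, the Cauchy–Schwarz inequality gives, for each unit vector $w$,
$$\big(w^\top\mathbb E_{Y_i}[T_i(R_i)\Delta y]\big)^2\le\mathbb E[w^\top A_iw]\ \mathbb E_{Y_i}[y^\top\Delta A_i\Delta y].$$
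Maximize over $w$ and then average over $\Delta$. Lemma 2 and (7) yield

$$
\begin{aligned}
\mathbb E\big|\{\psi_i(R_i)-\psi_i(Q_i)\}u\big|^2&\le\frac1n\,\mathbb E\big[y^\top\mathcal K(A_i)y\big]\\
&\le\frac6n\,\mathbb E\big[u^\top A_iu\,\|\mathcal K(A_i)\|\big]\lesssim\frac{L^3}{\eta^2n^3}.
\end{aligned}
$$

As $\|R_i\|\le2/\eta$, another application of Cauchy–Schwarz gives

$$
\big\|\mathbb E[\psi_i(R_i)R_i]-\psi_i(Q_i)Q_i\big\|\lesssim\frac{\varepsilon^3}{\eta^2n}. \tag{14}
$$

**Step 3: the equation.** On $\mathsf G$, identity (4) gives
$$I=HR=BR+\sum_iT_i(R_i)R_i .$$
Take expectations. By (7), the complement of $\mathsf G$ contributes at most $C(d/\eta)\,\mathbb P(\mathsf G^c)^{1/2}\lesssim1/n$ in norm. Thus
$$\Big\|I-BQ-\sum_i\mathbb E[\psi_i(R_i)R_i]\Big\|\lesssim\frac1n .$$
Now use (13), (14) and $1/(\eta n)\le\varepsilon^3$ to get $\|I-(B+\Psi(Q))Q\|\lesssim\varepsilon^3/\eta^2$. Multiplying by $Q^{-1}$, whose norm is at most $6$, finishes the proof. ∎

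### C.2 The case of a bounded shift

Adding a multiple of $I$ to $D$ changes $\lambda_d(S)$ and $\lambda_\star$ by the same amount. So assume $\lambda_d(D)=0$. Since $0\preceq\Psi\preceq I$, and since we may let $Q^{-1}\to0$ in (1), we have $\lambda_\star\in[0,1]$. Likewise $\mu:=\mathbb E\lambda_d(S)\in[0,1]$. In this subsection, assume also that $D\preceq2I$.

*Lower bound.* Choose $Q_0$ with $D+\Psi(Q_0)-Q_0^{-1}\succeq(\lambda_\star-\varepsilon)I$. Then $Q_0^{-1}\preceq4I$. The matrix $Q=(Q_0^{-1}+\varepsilon I)^{-1}$ satisfies the assumption of Proposition 2, and $\Psi(Q)\succeq\Psi(Q_0)$. With probability at least $1-\delta/2$, therefore,
$$\lambda_d(S)\ge\lambda_\star-C\varepsilon\log(1/\varepsilon)\ge\lambda_\star-C\omega .$$

*Upper bound.* Apply Proposition 3 with $\eta=C_0\varepsilon$ and $B=D-(\mu-\eta)I$. Using the resulting $Q$ in (1) gives
$$\lambda_\star\ge\mu-\eta-C\varepsilon^3/\eta^2\ge\mu-C\varepsilon .$$
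By Lemma 3, with probability at least $1-\delta/2$,
$$\lambda_d(S)\le\mu+C\sqrt{L/n}\le\lambda_\star+C\omega .$$

This proves Theorem 1 whenever the spectrum of $D$ has width at most $2$.

### C.3 Conclusion of the proof

Let $D$ be arbitrary with $\lambda_d(D)=0$, and put $W=D+I$. For $z\in[0,1]$, consider the model
$$Y_i'=W^{-1/2}Y_i,\qquad D_z'=W^{-1/2}(D-zI)W^{-1/2}.$$
It satisfies H1 and H2, and $-I\preceq D_z'\preceq I$, so C.2 applies. Its random matrix is $S_z'=W^{-1/2}(S-zI)W^{-1/2}$. The substitution $Q\mapsto W^{1/2}QW^{1/2}$ shows that its value in (1) is
$$\lambda_\star'(z)=\sup_{Q\succ0}\lambda_d\Big(W^{-1/2}\{D-zI+\Psi(Q)-Q^{-1}\}W^{-1/2}\Big).$$

Let $\eta=C_1\omega\le1$, with $C_1$ large, and let $s=\eta/3$. Since $D-zI\succeq W-2I$,

$$
(1-s)\eta I+s(D-zI)\succeq sW. \tag{15}
$$

For the lower bound, take $z=\lambda_\star-2\eta$. If $z<0$ there is nothing to prove. Otherwise choose $Q$ with $D-zI+\Psi(Q)-Q^{-1}\succeq\eta I$. Using $\Psi(Q/(1-s))\succeq(1-s)\Psi(Q)$ and (15), the test matrix $Q/(1-s)$ gives $\lambda_\star'(z)\ge s$. By C.2, $S_z'\succ0$ with probability at least $1-\delta/2$. This means $\lambda_d(S)>\lambda_\star-2\eta$.

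For the upper bound, take $z=\lambda_\star$, so that $\lambda_\star'(z)\le0$. Suppose that $S-zI\succeq\eta I$. We always have $S-zI\succeq D-zI$. Averaging these two inequalities and using (15) gives $\lambda_d(S_z')\ge s$. By C.2, this has probability at most $\delta/2$. ∎

## Appendix D. Proofs of Theorem 2, Corollary 1 and Proposition 1

### D.1 Proof of Theorem 2

The bound on $\mathbb P(\mathsf A_\eta)$ follows from Theorem 1.

**Existence.** The map $F(P)=D+\Psi(P^{-1})$ is continuous, increasing and concave on positive definite matrices. It satisfies $F(P)\preceq3I$, and $F(tP)\succeq tF(P)$ for $0<t\le1$.

Since $\lambda_\star\ge\eta$, some $P\succ0$ has $F(P)\succeq P+(\eta/2)I$. Then $P_0=P+(\eta/4)I$ satisfies
$$\tfrac\eta4I\preceq P_0\preceq3I,\qquad F(P_0)\succeq P_0+\tfrac\eta4I .$$
The iterates of $F$ started at $P_0$ increase to a fixed point $\bar P\succeq(\eta/4)I$. Set $\bar R(D)=\bar P^{-1}$.

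**Stability and uniqueness.** Suppose that $P$ and $P'$ lie between $(\eta/4)I$ and $6I$, and that
$$\|F(P)-P\|\le\xi,\qquad\|F(P')-P'\|\le\xi,\qquad\xi>0 .$$
We claim that

$$
\|P^{-1}-P'^{-1}\|\lesssim\xi/\eta^3. \tag{16}
$$

Put $s=200\,\xi/\eta^2$. If $s>1/2$ the claim is trivial. Otherwise let $U=(1-s)P+sP_0$. By concavity,
$$F(U)\succeq U+(s\eta/4-\xi)I\succeq U+(s\eta/8)I .$$
Let $t$ be the largest number with $tU\preceq P'$. Then $t\ge\eta/24$. If $t<1$, we would have
$$P'\succeq F(tU)-\xi I\succeq tU+(ts\eta/8-\xi)I\succ tU ,$$
contradicting maximality. So $P'\succeq U\succeq(1-s)P$. Exchanging $P$ and $P'$ proves (16).

For two exact positive definite fixed points, the same argument works with $\xi=0$ and any $s\in(0,1)$, and it only needs $t>0$. This proves uniqueness.

**Deterministic equivalent.** Theorem 1 and Lemma 3 give $\mathbb E\lambda_d(S)\ge3\eta/4$. Apply Proposition 3 with $B=D$ and with $3\eta/4$ in place of $\eta$. The resulting matrix $R$ equals $S^{-1}$ on $\mathsf A_\eta$.

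By (16) with $P=(\mathbb ER)^{-1}$ and $P'=\bar P$, we get $\|\mathbb ER-\bar R(D)\|\lesssim\varepsilon^3/\eta^5$. Therefore
$$\big\|\operatorname{tr}\big(M\{R-\bar R(D)\}\big)\big\|_{L^2}\le v(R)\|M\|_F+\|\mathbb ER-\bar R(D)\|\,\|M\|_*\lesssim\frac{\varepsilon^3}{\eta^5}\|M\|_* .$$
Since $\varepsilon^3=\sqrt{L^3/n}$, the proof is complete. ∎

### D.2 Proof of Corollary 1

On $\mathsf A_\eta$,
$$\big\|S^{-2}-h^{-1}\{S^{-1}-(S+hI)^{-1}\}\big\|\le8h/\eta^3 .$$
Expand the square in $\mathcal E_{\rm Aug}$. Apply Theorem 2 with $M=I/d$ to both $D$ and $D+hI$, and with $M=\Sigma_X^{-1}/d$ to $D$. The result follows because $\sqrt{L^3/n}=h^2$. ∎

### D.3 Proof of Proposition 1

Letting $Q^{-1}\to0$ in (1) shows that $\lambda_\star\ge0$.

**Necessity.** If $\lambda_\star>0$, some $P\succ0$ satisfies $\Psi(P^{-1})\succ P$. Let the columns of $U$ form a basis of $\mathsf V$ with $U^\top PU=I$. The matrix $U^\top T_i(P^{-1})U$ lies between $0$ and $I$, and its rank is at most $\operatorname{rank}(\Pi_{\mathsf V}Y_i)$. Taking traces gives
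$$\dim\mathsf V<\operatorname{tr}\big(U^\top\Psi(P^{-1})U\big)\le\sum_i\mathbb E\operatorname{rank}(\Pi_{\mathsf V}Y_i).$$

**Sufficiency.** Assume (2), and consider
$$\Phi(Q)=\sum_i\mathbb E\log\det(I+Y_i^\top QY_i)-\log\det Q .$$
By H2, this function is finite and differentiable, with gradient $\Psi(Q)-Q^{-1}$. We show that it has a minimizer.

Fix a symmetric $H\ne0$ with eigenvalues $h_a$. In an eigenbasis of $H$, expansion in principal minors gives
$$\det(I+Y_i^\top e^{tH}Y_i)=\sum_{\mathsf J\subseteq\{1,\dots,d\}}e^{t\sum_{a\in\mathsf J}h_a}\det(A_i)_{\mathsf J\mathsf J}.$$
The logarithm of this sum is convex in $t$. Its slope at $+\infty$ is the maximum of $\sum_{a\in\mathsf J}h_a$ over linearly independent sets $\mathsf J$ of rows of $Y_i$. By the greedy algorithm, this maximum equals
$$\int_0^\infty\operatorname{rank}(\Pi_{\mathsf V_s}Y_i)\,ds,$$
where $\mathsf V_s$ is the spectral subspace of $H$ for eigenvalues above $s$. By monotone convergence of difference quotients, the convex function $t\mapsto\Phi(e^{tH})$ has limiting slope
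$$\int_0^\infty\Big\{\sum_i\mathbb E\operatorname{rank}(\Pi_{\mathsf V_s}Y_i)-\dim\mathsf V_s\Big\}ds+\sum_a\max(-h_a,0).$$
This is positive by (2).

Thus, for each $H$ of unit norm, $\Phi(e^{tH})>\Phi(I)$ for some $t>0$. This persists for nearby $H$ by continuity, and for larger $t$ by convexity. Since the unit sphere is compact, so is the set $\{\Phi\le\Phi(I)\}$. Hence $\Phi$ has a minimizer $Q$, and $\Psi(Q)=Q^{-1}$.

Finally, with $\Gamma_i=Y_i^\top QY_i$,
$$2\Psi(2Q)-\Psi(Q)=\sum_i\mathbb E\,Y_i\big\{(\tfrac12I+\Gamma_i)^{-1}-(I+\Gamma_i)^{-1}\big\}Y_i^\top .$$
The matrices in braces are positive definite. A vector $u$ in the kernel of the right side therefore satisfies $Y_i^\top u=0$ almost surely for all $i$, and (2) forces $u=0$. Consequently $\Psi(2Q)\succ(2Q)^{-1}$, and $\lambda_\star>0$. ∎
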